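# Arbitrary Polynomial Dynamics in the Error of a Viscosity-Type Self-Adaptive Algorithm for Split Problems with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asad, Dilshad, Filali and Akram proposed a viscosity-type self-adaptive algorithm for split null point and equilibrium problems with multiple output sets. We ask from which direction its iterates approach the solution when the step-size parameters are constant. Suppose first that, as in their experiments, the viscosity map is $x\mapsto Lx$ and the viscosity weights satisfy a series condition, which we show to be sharp. Then every problem on $\ell^2$ with $d$ output sets and positive scalar operators has an arbitrarily small compact diagonal perturbation that is universal. Every bounded solution of every polynomial differential equation in $\mathbb R^d$ is traced for all time, up to a translation and a change of time, by ratios of coordinates of one run. Only the starting point has to be chosen. For diagonal problems with null point constraints only, $d$ cannot be replaced by $d+1$. We then consider viscosity maps that do not fix the solution, with slowly varying weights. For each polynomial vector field with a trapping region, we construct a strongly convex quadratic problem on which coordinate ratios follow the field asymptotically. In particular, the iterates can converge in $\mathbb R^4$ along a path of infinite length.

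**Keywords:** split common null point problem; split generalized equilibrium problem; self-adaptive step size; viscosity approximation; Lotka–Volterra system; universality

**MSC:** 47J25; 47H05; 37N40; 37C50

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in another convex set. It was extended to several output sets in [2]. Reich and Tuyen [3] replaced the sets by zeros of maximal monotone operators and considered the problem

$$\text{find } x \text{ such that } 0\in M_i(A_ix),\qquad i=0,1,\dots,N, \tag{1}$$

where $A_0=I$. Their viscosity method gives each constraint its own self-adaptive step size. Asad et al. [4] added a second family of constraints, given by generalized equilibrium problems, and studied the strong convergence of a method that treats the two families in turn.

The experiments in [4] use diagonal linear monotone operators, constant step-size parameters and the viscosity map $h(x)=x/3$. For such data the limit is obvious, but the manner of approach is not. With small fixed step sizes, the error would align with an eigenvector. This suggests the following question.

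*Which motions can the direction of the error perform under the self-adaptive rule, and how does the answer depend on the number of output sets?*

Normalized errors of gradient methods have been studied since Akaike [5] found the limiting two-cycle of steepest descent. Pronzato, Wynn and Zhigljavsky [6] discuss the chaos that relaxation can produce, and He et al. [7] study an instability of the Polyak step. In those works the step sizes stay away from zero, whereas here they tend to zero. Bolte and Pauwels [8] obtained nonconvergent secants and Tikhonov paths of infinite length from specially constructed smooth convex functions. Sulaver [9] recently determined how fast resolvent parameters may vanish in viscosity iterations. We know of no study of the question above.

Our answer uses ideas from population dynamics. Brenig and Goriely [10] converted polynomial systems to Lotka–Volterra form by taking monomials as variables. Kozlov and Vakulenko [11] used interaction matrices of low rank to realize hyperbolic dynamics. Andrade, Frongillo and Piliouras [12] showed that replicator dynamics in a suitably designed game can approximate any given system. These results concern differential equations built from the target dynamics. We need a discrete convergent algorithm to follow the target for all time, on one problem that is fixed beforehand.

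The main results, all for constant step-size parameters, are as follows.

1. Let $h(x)=Lx$, and let the viscosity weights satisfy condition (6) below. Arbitrarily close to any positive scalar problem on $\ell^2$ with $d$ output sets, there is one diagonal problem whose runs trace all bounded polynomial trajectories in $\mathbb R^d$, up to translation and a change of time (Theorem 1). This applies to Example 2 of [4].
2. Condition (6) is necessary. For diagonal problems of the form (1), the dimension $d$ is optimal (Proposition 1).
3. Let $h$ not fix the solution, and let the weights satisfy (13) below. Every polynomial vector field with a trapping region is followed asymptotically on some quadratic problem, from an open set of starting points (Theorem 2). The convergent path can then have infinite length (Corollary 3).

## 2. Preliminaries

All Hilbert spaces are real. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. The letter $C$ without indices denotes a positive constant that may change from line to line.

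Let $M$ be bounded, self-adjoint and uniformly positive definite. The equilibrium bifunctions
$$\psi(z,t)=\tfrac12\langle Mt,t\rangle-\tfrac12\langle Mz,z\rangle,\qquad \varphi=0$$
on the whole space have the resolvent $(I+rM)^{-1}$, which is also the resolvent of the monotone operator $M$. We can therefore treat both kinds of constraints in [4] together.

**Definition 1.** A *quadratic instance* on $\mathcal H$ consists of operators $M_i$ as above and bounded invertible operators $A_i$, $i=0,\dots,m$. The indices are divided into a set $I_1\ni0$ of null point constraints and a possibly empty set $I_2$ of equilibrium constraints. Each nonempty family has one distinguished index with $A_i=I$; in $I_1$ it is $0$. The other indices are called *output sets* and are labelled $1,\dots,d$.

The instance is *diagonal* if $\mathcal H=\ell^2(J)$, with $J$ finite or countable, and all operators are diagonal with positive entries. It is *scalar* if all operators are positive multiples of $I$.

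The unique solution of a quadratic instance is $0$, so the iterates are themselves the errors. Given resolvent parameters $r_i>0$, put
$$B_i=I-(I+r_iM_i)^{-1},\qquad F_i=B_iA_i,\qquad G_i=A_i^*B_iA_i .$$

**Definition 2.** A *trapping region* of a vector field $X$ is a compact set with nonempty interior, defined by finitely many smooth inequalities $\phi_j\le0$, such that $\langle\nabla\phi_j,X\rangle<0$ at its points where $\phi_j=0$.

**Lemma 1.** *Let $D$ be a trapping region of a continuous field $X$. If $\gamma>0$ and $\|e\|$ are small enough, then $y+\gamma(X(y)+e)\in D$ for all $y\in D$.*

**Proof.** By compactness, there is $\delta>0$ such that $\langle\nabla\phi_j,X\rangle\le-\delta$ on $D\cap\{\phi_j\ge-\delta\}$. On this set a small step decreases $\phi_j$, by Taylor's formula. On the rest of $D$ it increases $\phi_j$ by less than $\delta$. □

Let $\mathcal C$ be the convex cone of finite sums of maps $u\mapsto\langle Qu,u\rangle Su$ on $\mathbb R^n$, where $Q$ and $S$ are symmetric positive definite. We regard it as a subset of the space of homogeneous cubic maps $\mathbb R^n\to\mathbb R^n$.

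**Lemma 2.** *Write $u=(u_0,v)\in\mathbb R\times\mathbb R^{n-1}$. The map $u\mapsto(nu_0^3,\,2\|v\|^2v)$ is an interior point of $\mathcal C$.*

**Proof.** First, the maps $\langle Qu,u\rangle Su$ with $Q,S$ symmetric span all cubic maps. Indeed, a linear functional on cubic maps is a four-linear form $\Theta$ that is symmetric in its first three arguments. If it annihilates these maps, then $\Theta(q,q,g,g)=0$ for all $q,g$. By polarization, $\Theta$ is antisymmetric in its last two arguments. Suppressing the first argument, we get
$$\Theta(b,c,l)=-\Theta(l,b,c)=\Theta(c,l,b)=-\Theta(b,c,l),$$
so $\Theta=0$.

For small $t$, averaging the maps given by the pairs $(I+tQ,I+tS)$ and $(I-tQ,I-tS)$ shows that
$$\|u\|^2u+t^2\langle Qu,u\rangle Su\in\mathcal C .$$
Since $Q$ may be replaced by $-Q$, the map $\|u\|^2u$ is interior to $\mathcal C$.

The closure of $\mathcal C$ contains the maps given by semidefinite pairs. It therefore contains $(\|v\|^2-v_l^2)v_le_l$ and
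$$\tfrac12\sum_\pm(u_0\mp v_l)^2(u_0\pm v_l)(e_0\pm e_l)=(u_0^2-v_l^2)(u_0e_0-v_le_l).$$
Summing both over the coordinates $l$ of $v$ and adding $\|u\|^2u$ gives $(nu_0^3,2\|v\|^2v)$. In a convex cone, the sum of an interior point and a point of the closure is interior. □

## 3. Main Results

For a quadratic instance, the method of [4] takes the following form. The weights are normalized over all indices of a family, and the step sizes are evaluated at the current point, as in the convergence proof of [4].

**Algorithm 1.** Put
$$\tau_i(x)=\frac{\rho_i\|F_ix\|^2}{\|G_ix\|^2+\theta_i},\qquad T_px=x-\sum_{i\in I_p}\beta_i\tau_i(x)G_ix\quad(p=1,2),\qquad T=T_2\circ T_1 .$$
Choose $x_1\in\mathcal H$ and compute
$$x_{k+1}=\zeta_kh(x_k)+\delta_kx_k+\mu_kTx_k,\qquad k\ge1 .$$

The following hypotheses are in force throughout.

**Assumption 1.**

(i) The parameters $r_i,\theta_i,\beta_i>0$ and $\rho_i\in(0,2)$ are constant, and the $\beta_i$ sum to one in each nonempty family.

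(ii) $\zeta_k,\delta_k\ge0$, $\ \zeta_k+\delta_k+\mu_k=1$ and $\inf_k\mu_k>0$.

(iii) $h$ is a contraction with constant $L\in[0,1)$.

Put $c_i=\beta_i\rho_i/\theta_i$ and
$$P(x)=\sum_{i=0}^mc_i\|F_ix\|^2G_ix. \tag{2}$$

**Lemma 3.** *For every quadratic instance, the following hold.*

*(i) $Tx=x-P(x)+R(x)x$, where $R(x)$ is a linear operator of norm $O(\|x\|^4)$ as $x\to0$. It is diagonal if the instance is diagonal.*

*(ii) On each bounded set, $\|Tx\|\le\|x\|-c\|x\|^3$ for some $c>0$.*

*(iii) If $I_2=\emptyset$, then $\|Tx-x\|\le2\max_i\|B_i\|\,\|x\|$.*

**Proof.** Both $\beta_i\tau_i(x)$ and $\beta_i\tau_i(T_1x)$ equal $c_i\|F_ix\|^2+O(\|x\|^4)$. Multiplying out the two steps gives (i).

Next,
$$\|F_ix\|^2\le\|B_i\|\langle G_ix,x\rangle\le\langle G_ix,x\rangle,\qquad \tau_i(x)\|G_ix\|^2\le\rho_i\|F_ix\|^2 .$$
Hence
$$\|x-\tau_i(x)G_ix\|^2\le\|x\|^2-(2-\rho_i)\tau_i(x)\|F_ix\|^2 .$$
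Averaging gives (ii), because $F_0$ is invertible. The same two inequalities give $\tau_i(x)\|G_ix\|\le\rho_i\|B_i\|\|x\|$, and (iii) follows. □

### 3.1. Viscosity Maps That Fix the Solution

In this subsection $h(x)=Lx$. Put
$$\omega_k=1-(1-L)\zeta_k,\qquad W_k=\prod_{l<k}\omega_l,\qquad \nu_k=\mu_k/\omega_k .$$
Then $0<\inf_k\nu_k\le\nu_k\le1$, and the algorithm becomes
$$x_{k+1}=\omega_k\big(x_k+\nu_k(Tx_k-x_k)\big). \tag{3}$$

For a diagonal instance, let $f_{ij}$ and $g_{ij}$ be the $j$th entries of $F_i$ and $G_i$. By Lemma 3(i), uniformly in $j$,
$$x_{k+1,j}=\omega_k\Big(1-\nu_k\sum_lC_{jl}\,x_{k,l}^2+O(\|x_k\|^4)\Big)x_{k,j},\qquad C_{jl}=\sum_ic_i\,g_{ij}f_{il}^2 . \tag{4}$$
Thus the squared coordinates obey, to leading order, a Lotka–Volterra rule.

**Lemma 4.** *For every quadratic instance, $\|x_k\|^2=O(1/k)$. If no $x_k$ vanishes, then*
$$\|x_k\|^2\asymp\frac{W_k^2}{1+\sum_{l<k}W_l^2}, \tag{5}$$
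*and $\sum_k\|x_k\|^2=\infty$ if and only if*
$$\sum_kW_k^2=\infty. \tag{6}$$

**Proof.** By (3) and Lemma 3(ii), $\|x_{k+1}\|\le\|x_k\|-c'\|x_k\|^3$ for some $c'>0$. This gives the first claim.

Since $\langle P(x),x\rangle$ lies between two positive multiples of $\|x\|^4$, Lemma 3(i) gives $\|x_{k+1}\|=\omega_k(1-e_k)\|x_k\|$ with $e_k\asymp\|x_k\|^2$. Hence $E_k=W_k^2/\|x_k\|^2$ satisfies
$$E_{k+1}-E_k\asymp W_k^2,\qquad \log E_{k+1}-\log E_k\asymp\|x_k\|^2 .$$
Summing these relations proves the remaining claims. □

We now describe a family of perturbations. Fix a scalar instance on $\ell^2(J)$ with $d\ge1$ output sets, and write $F_i=f_iI$ and $G_i=g_iI$. Take vectors $\alpha_j,\sigma_j\in\mathbb R^d$, $j\in J$, of norm at most $\eta$. For $a=1,\dots,d$, set
$$g_{0j}=f_{0j}=g_0+\frac{1}{c_0f_0^2}\sum_{a=1}^d\alpha_{ja},\qquad g_{aj}=g_a-\frac{\alpha_{ja}}{c_af_a^2},\qquad f_{aj}^2=f_a^2\Big(\frac{f_{0j}^2}{f_0^2}+\sigma_{ja}\Big). \tag{7}$$
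The distinguished equilibrium constraint, if there is one, is left unchanged.

For small $\eta$, these numbers define a diagonal instance. The entries of $B_i$, $A_i$ and $M_i$ are
$$b=f_{ij}^2/g_{ij}\in(0,1),\qquad g_{ij}/f_{ij},\qquad \frac{b}{r_i(1-b)},$$
respectively. In particular $A_0=I$. The perturbations of $A_i$ and $M_i$ have norm $O(\eta)$, and they are compact if $(\alpha_j,\sigma_j)\to0$.

Substituting (7) into (4) gives the identity on which the construction rests:
$$C_{jl}=C_l-\langle\alpha_j,\sigma_l\rangle,\qquad\text{where } C_l=\sum_ic_i\,g_if_{il}^2 . \tag{8}$$
Put $c=\frac14\sum_ic_ig_if_i^2$. We take $\eta$ so small that $4\eta^2\le c$ and $C_{jl}\ge2c$ for all $j,l$.

For a probability vector $q$ on $J$ and $Y\in\mathbb R^d$, define
$$\pi^q_j(Y)=\frac{q_je^{\langle\alpha_j,Y\rangle}}{\sum_lq_le^{\langle\alpha_l,Y\rangle}},\qquad U_q(Y)=\sum_l\pi^q_l(Y)\,\sigma_l .$$
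Let $Y_q$ be the solution of $Y'=U_q(Y)$ with $Y(0)=0$.

The next lemma shows that every small run has an exact asymptotic orbit. It rests on the principle that a pseudo-orbit is shadowed when its errors decay faster than the flow expands; compare [13].

**Lemma 5.** *Assume (6). For the instance (7), there is $\varrho_0>0$ with the following properties. Let $0<\varrho\le\varrho_0$.*

*(i) Suppose that $\|x_1\|=\varrho$, and put $t_k=2\sum_{l<k}\nu_l\|x_l\|^2$. Then every coordinate keeps its sign and $t_k\to\infty$. Moreover, there is a probability vector $\hat q$ with $\hat q_j=\varrho^{-2}x_{1,j}^2\,e^{O(\varrho^2)}$ such that*
$$\frac{x_{k,j}^2}{\|x_k\|^2}=\pi_j^{\hat q}\big(Y_{\hat q}(t_k)\big)\exp\big(O(\varrho^2e^{-ct_k/2})\big). \tag{9}$$
*The implied constants are independent of $j$, $k$ and $x_1$.*

*(ii) Every finitely supported probability vector occurs as $\hat q$ for some $x_1$ with the same support, nonnegative coordinates and norm $\varrho$.*

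**Proof.** Fix a probability vector $q$. For $\xi\in\ell^\infty(J)$, put
$$p_j(\xi)=\frac{q_je^{\xi_j}}{\sum_lq_le^{\xi_l}},\qquad V(\xi)_j=\Big\langle\alpha_j,\sum_lp_l(\xi)\sigma_l\Big\rangle .$$
The derivative of $\sum_lp_l\sigma_l$ in a direction $e$ is the covariance of $\sigma$ and $e$ under $p(\xi)$, and so has norm at most $\eta\|e\|_\infty$. Hence $V$ is bounded and $\eta^2$-Lipschitz on $\ell^\infty(J)$. Its flow $\Phi_t$ is $e^{c|t|/4}$-Lipschitz and is given by
$$\Phi_t(\xi)_j=\xi_j+\langle\alpha_j,Y_{p(\xi)}(t)\rangle .$$

Consider a starting point with $x_{1,j}^2=\varrho^2p_j(\xi_1)$, and let $b_{k,j}$ be the bracket in (4). If $\varrho_0$ is small, then
$$\tfrac12\le b_{k,j}\le1-c\,\nu_k\|x_k\|^2 .$$
Consequently the signs are preserved, and
$$\|x_k\|^2\le\varrho^2e^{-ct_k}. \tag{10}$$
By Lemma 4, $t_k\to\infty$.

Put $\gamma_k=t_{k+1}-t_k\le2\varrho_0^2$, and define
$$\xi_{k+1,j}=\xi_{k,j}+2\log b_{k,j}+2\nu_k\sum_lC_lx_{k,l}^2 .$$
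The last term does not depend on $j$, so $x_{k,j}^2/\|x_k\|^2=p_j(\xi_k)$ for all $k$. By (4) and (8),
$$\xi_{k+1}=\xi_k+\gamma_kV(\xi_k)+O(\|x_k\|^4)=\Phi_{\gamma_k}(\xi_k)+O(\gamma_k\|x_k\|^2).$$
Applying $\Phi_{-t_{k+1}}$ and using (10), we obtain
$$\|\Phi_{-t_{k+1}}(\xi_{k+1})-\Phi_{-t_k}(\xi_k)\|_\infty\le C\varrho^2\int_{t_k}^{t_{k+1}}e^{-3ct/4}\,dt .$$
Therefore $\Phi_{-t_k}(\xi_k)$ converges to some $\xi^\infty$, and
$$\|\Phi_{-t_k}(\xi_k)-\xi^\infty\|_\infty\le C\varrho^2e^{-3ct_k/4},\qquad \|\xi_k-\Phi_{t_k}(\xi^\infty)\|_\infty\le C\varrho^2e^{-ct_k/2}. \tag{11}$$
This gives (9) with $\hat q=p(\xi^\infty)$. The case $k=1$ gives the stated estimate for $\hat q_j$. Every starting point of norm $\varrho$ is covered by taking $q_j=x_{1,j}^2/\varrho^2$ and $\xi_1=0$. This proves (i).

For (ii), restrict $J$ to the finite support of $q$ and take $x_{1,j}=\varrho\sqrt{p_j(\xi_1)}$. Each $\xi_k$ and $t_k$ is continuous in $\xi_1$. By Dini's theorem, $e^{-t_k}\to0$ uniformly for $\xi_1$ in a compact set. So (11) shows that $\xi^\infty$ is continuous in $\xi_1$, and that $\|\xi_1-\xi^\infty\|_\infty\le C\varrho^2$.

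The map $\xi_1\mapsto\xi_1-\xi^\infty$ therefore sends a cube continuously into itself. By Brouwer's theorem it has a fixed point. At that point $\xi^\infty=0$, and so $\hat q=q$. □

Any bounded solution of a polynomial equation can be moved into a compact subset of $(0,\infty)^d$ by a translation, which keeps the equation polynomial. We use this normalization in the first main theorem.

**Theorem 1.** *Let $h(x)=Lx$ and assume (6). Let a scalar instance on $\ell^2$ with $d\ge1$ output sets and a number $\varepsilon>0$ be given. Its operators can be perturbed by compact diagonal operators of norm less than $\varepsilon$ so that the resulting instance has the following property.*

*Let $X$ be any polynomial vector field on $\mathbb R^d$, and let $y(s)$, $s\ge0$, be any solution of $y'=X(y)$ that stays in a compact subset of $(0,\infty)^d$. For every sufficiently small $\varrho>0$, there are a finitely supported starting point of norm $\varrho$ and times $0=s_1<s_2<\cdots\to\infty$ such that*
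$$\Big|\frac{x_{k,j_a}}{x_{k,j_0}}-y_a(s_k)\Big|\le C\varrho^2e^{-c's_k}\qquad(k\ge1,\ a=1,\dots,d). \tag{12}$$
*The constants $C,c'>0$ do not depend on $k$ or $\varrho$. The indices $j_0,\dots,j_d$ depend only on the degree of $X$. Moreover, $x_k\to0$, $\ x_{k,j_0}\asymp\|x_k\|$ and $s_{k+1}-s_k\asymp\|x_k\|^2$.*

**Proof.** Let $J$ consist of all triples $(n,\kappa,e)$ with
$$n\ge2,\qquad \kappa\in\{-n,\dots,n\}^d,\qquad e\in\{0,\pm e_1,\dots,\pm e_d\}.$$
Put $\eta_n=\eta/(n^2\sqrt d)$. In (7), give the index $(n,\kappa,e)$ the vectors $\alpha=\eta_n\kappa$ and $\sigma=\eta_ne$. They have norm at most $\eta$ and tend to zero. For small $\eta$, the perturbation is therefore compact and of norm less than $\varepsilon$. This fixes the instance.

Given $X$, put $n=\max\{2,\deg X\}$. We use only indices with this $n$, and omit it from the notation. Following the monomial substitution of [10], write
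$$\frac{X_a(y)}{y_a}=\sum_\kappa X_{a\kappa}\,y^\kappa ,$$
and define
$$b_{\kappa,0}=1,\qquad b_{\kappa,\pm e_a}=\max\{\pm X_{a\kappa},0\},\qquad Z(y)=\sum_{\kappa,e}b_{\kappa,e}\,y^\kappa,\qquad q_{\kappa,e}=\frac{b_{\kappa,e}\,y(0)^\kappa}{Z(y(0))}.$$

Let $s(t)$ solve $s'=\eta_n^2/Z(y(s))$ with $s(0)=0$. Its derivative lies between two positive constants. Put
$$Y_a(t)=\eta_n^{-1}\log\frac{y_a(s(t))}{y_a(0)} .$$
Writing $y$ for $y(s(t))$, we have
$$\pi^q_{\kappa,e}(Y(t))=\frac{b_{\kappa,e}\,y^\kappa}{Z(y)},\qquad U_q(Y(t))_a=\frac{\eta_nX_a(y)}{y_aZ(y)}=Y_a'(t).$$
Thus $Y=Y_q$.

By Lemma 5(ii), there is a nonnegative starting point of norm $\varrho$ with $\hat q=q$. Take $s_k=s(t_k)$, $\ j_0=(0,0)$ and $j_a=(2e_a,0)$. Then
$$\pi^q_{j_a}(Y(t_k))\big/\pi^q_{j_0}(Y(t_k))=y_a(s_k)^2,$$
so (9) gives (12). Also $\pi^q_{j_0}(Y(t))=1/Z(y)$ is bounded below, which gives $x_{k,j_0}\asymp\|x_k\|$. The remaining claims follow from (10) and the bounds on $s'$. □

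The next result shows that (6) cannot be dropped, and bounds the dimension that diagonal instances can reach.

**Proposition 1.** *Let $h(x)=Lx$.*

*(i) If (6) fails, then $x_k/\|x_k\|$ converges for every quadratic instance and every run that does not reach $0$.*

*(ii) Consider a diagonal instance with $m+1$ constraints. Suppose that the vectors $(x_{k,j_a}/x_{k,j_0})_{a=1}^p$ eventually stay in a compact subset of $(0,\infty)^p$. Then the cluster points of their componentwise logarithms lie in an affine subspace of dimension at most $m$.*

*(iii) No diagonal instance with $d\ge1$ output sets and $I_2=\emptyset$ has the tracing property of Theorem 1 in dimension $d+1$.*

**Proof.** (i) By (3), the increments of $x_k/W_k$ are $O(\|x_k\|^3/W_k)$. By Lemma 4, $\|x_k\|\asymp W_k$ and $\sum_k\|x_k\|^2<\infty$. So $x_k/W_k$ has a nonzero limit.

(ii) Let $\Gamma$ be the $p\times(m+1)$ matrix with entries $g_{ij_a}-g_{ij_0}$. Let $S_k\in\mathbb R^{m+1}$ have the nondecreasing components $c_i\sum_{l<k}\nu_l\|F_ix_l\|^2$. Since $\sum_k\|x_k\|^4<\infty$, (4) shows that the vector of logarithms equals $-\Gamma S_k$ plus a convergent sequence.

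If $S_k$ is bounded, the logarithms converge. Otherwise, since $\Gamma S_k$ is bounded, any cluster point of $S_k/\|S_k\|$ lies in $\ker\Gamma$. Then $\operatorname{rank}\Gamma\le m$, and the claim follows.

(iii) Here $m=d$. The closed curve
$$y_1=2+\sin s,\qquad y_a=a+\cos s\quad(2\le a\le d+1)$$
solves an affine differential equation. If it were traced, all its points would be cluster points, and (ii) would give a nontrivial identity $\sum_a\lambda_ay_a'/y_a=0$. But each $y_a$ has a simple complex zero at which the other components do not vanish. Taking residues gives $\lambda_a=0$ for all $a$, a contradiction. □

### 3.2. Viscosity Maps That Do Not Fix the Solution

If $h(0)\ne0$, the viscosity term keeps pushing the iterates away from the solution. We assume that
$$0<\zeta_k\le\tfrac12,\qquad \zeta_k\to0,\qquad\sum_k\zeta_k=\infty,\qquad \frac{\zeta_{k+1}}{\zeta_k}=1+o(\zeta_k^{2/3}),\qquad\mu_k\to\mu. \tag{13}$$
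The weights used in the experiments of [4] satisfy (13).

**Theorem 2.** *Let $X$ be a polynomial vector field on $\mathbb R^d$ with a trapping region $D$. There are integers $n$ and $N$, with $n=d+2$ if $\deg X\le3$, for which the following holds.*

*Let $h$ be any contraction of $\mathbb R^n$ with $h(0)\neq0$. Take $I_1=\{0,\dots,N\}$, $I_2=\emptyset$, and any parameters satisfying Assumption 1 and (13). Then there are a quadratic instance, an orthonormal basis indexed by $0,\dots,n-1$, and a nonempty open set of starting points for which $\|x_k\|\asymp\zeta_k^{1/3}$ and the ratios*
$$y_k=\frac{(x_{k,2},\dots,x_{k,d+1})}{x_{k,1}}$$
*eventually lie in $D$ and satisfy*
$$y_{k+1}=y_k+\gamma_k\big(X(y_k)+o(1)\big),\qquad\gamma_k\asymp\zeta_k^{2/3}. \tag{14}$$

By Gronwall's inequality, (14) implies that $y_k$ follows solutions of $y'=X(y)$ with an error tending to zero over time windows of any fixed length. In the terminology of [13], it defines an asymptotic pseudotrajectory.

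**Proof.** We first assume that $\deg X\le3$, and put $n=d+2$.

*Step 1: the instance.* Choose the basis so that $h(0)=we_0$ with $w>0$. Write $u=(u_0,v)$ and $v=(u_1,v')$, where $v'\in\mathbb R^d$. The expression $u_1^3X(v'/u_1)$ is a homogeneous cubic polynomial. By Lemma 2, for small $\varepsilon>0$ the map
$$P_\varepsilon(u)=\Big(nu_0^3,\ \ (2\|v\|^2-\varepsilon u_0^2)\,v-\varepsilon\big(0,\,u_1^3X(v'/u_1)\big)\Big)$$
is interior to $\mathcal C$. Hence
$$P_\varepsilon(u)=\varepsilon_0\|u\|^2u+\sum_{i=1}^N\langle Q_iu,u\rangle S_iu$$
with $\varepsilon_0>0$ and positive definite $Q_i,S_i$. This determines $N$.

For small $\lambda>0$, put $B_0=\lambda(\varepsilon_0/c_0)^{1/3}I$ and $A_0=I$. For $i\ge1$, put
$$G_i=\frac{\lambda}{c_i}S_i,\qquad B_i=\lambda^2G_i^{-1/2}Q_iG_i^{-1/2},\qquad A_i=B_i^{-1/2}G_i^{1/2}.$$
All the $B_i$ have norm $O(\lambda)$. Fix $\lambda$ so that $4\|B_i\|<1-L$ for all $i$, and set $M_i=r_i^{-1}B_i(I-B_i)^{-1}$. This is a quadratic instance. For $i\ge1$ we have $A_i^*B_iA_i=G_i$ and $F_i^*F_i=\lambda^2Q_i$. Therefore $P=\lambda^3P_\varepsilon$ in (2).

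*Step 2: rescaling.* Put $u_k=\zeta_k^{-1/3}x_k$ and $\chi=\mu\lambda^3$. By Lemma 3(i) and (13), uniformly for $u_k$ in a bounded set,
$$u_{k+1}=u_k+\zeta_k^{2/3}\big(we_0-\chi P_\varepsilon(u_k)+o(1)\big). \tag{15}$$
On $\{u_1>0\}$ use the coordinates $(u_0,u_1,y)$, where $y=v'/u_1$. In these coordinates, the field in (15) is
$$u_0'=w-\chi nu_0^3,\qquad u_1'=\chi\big(\varepsilon u_0^2-2u_1^2(1+\|y\|^2)\big)u_1,\qquad y'=\chi\varepsilon u_1^2X(y).$$
Let $\bar u=(w/(\chi n))^{1/3}$. If $a_->0$ is small and $a_+$ is large, then
$$D^*=[\bar u/2,\,2\bar u]\times[a_-,a_+]\times D$$
is a trapping region of this field.

A smooth change of coordinates preserves the form (15) on compact sets. By Lemma 1, there is $k_0$ such that $u_{k_0}\in D^*$ implies $u_k\in D^*$ for all $k\ge k_0$. For such a run, $\|x_k\|\asymp\zeta_k^{1/3}$, and (14) holds with $\gamma_k=\chi\varepsilon u_{k,1}^2\zeta_k^{2/3}$.

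*Step 3: starting points.* The $k$th iteration map is $x\mapsto(1-\zeta_k)x+H_k(x)$, where
$$H_k(x)=\zeta_kh(x)+\mu_k(Tx-x).$$
By Lemma 3(iii) and the choice of $\lambda$, we have $\|H_k(x)\|\le\vartheta\|x\|+w$ for some $\vartheta<\frac12\le1-\zeta_k$. Given any $z$, the map $x\mapsto(z-H_k(x))/(1-\zeta_k)$ thus sends a large ball into itself. By Brouwer's theorem, each iteration map is onto.

These maps are also continuous. So the starting points for which $u_{k_0}$ is interior to $D^*$ form a nonempty open set. This proves the theorem for $\deg X\le3$.

*Step 4: higher degree.* We use the classical reduction to a quadratic system [14], with an added restoring term. Choose $b>0$ so that $\hat y=y/b$ has norm at most $\frac12$ on $D$, and write $X(y)=\sum_\kappa X_\kappa\hat y^\kappa$. Put $z_\kappa=\hat y^\kappa$ for $|\kappa|\le1$, and introduce new variables $z_\kappa$ for $2\le|\kappa|\le\deg X$. For each new variable choose $a(\kappa)$ with $\kappa_{a(\kappa)}\ge1$. With $\hat X=\sum_\kappa X_\kappa z_\kappa$, consider the quadratic system
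$$y'=\hat X,\qquad z_\kappa'=b^{-1}\sum_a\kappa_az_{\kappa-e_a}\hat X_a-K\big(z_\kappa-\hat y_{a(\kappa)}z_{\kappa-e_{a(\kappa)}}\big). \tag{16}$$
The deviations $\Delta_\kappa=z_\kappa-\hat y^\kappa$ satisfy
$$\Delta_\kappa'=b^{-1}\sum_a\kappa_a\Delta_{\kappa-e_a}\hat X_a-K\big(\Delta_\kappa-\hat y_{a(\kappa)}\Delta_{\kappa-e_{a(\kappa)}}\big).$$
The vector with components $\hat y_{a(\kappa)}\Delta_{\kappa-e_{a(\kappa)}}$ has norm at most $\|\hat y\|\|\Delta\|$. Hence, for large $K$,
$$\langle\Delta,\Delta'\rangle\le-\|\Delta\|^2\qquad\text{whenever } y\in D,\ \|\Delta\|\le1 .$$
Since $\hat X=X(y)+O(\|\Delta\|)$, the set $\{y\in D,\ \|\Delta\|^2\le\delta\}$ is a trapping region of (16) for small $\delta>0$.

Apply Steps 1–3 to (16). Along the resulting runs,
$$\|\Delta_{k+1}\|^2\le(1-2\gamma_k)\|\Delta_k\|^2+o(\gamma_k),\qquad \sum_k\gamma_k=\infty .$$
Thus $\Delta_k\to0$, and the first $d$ ratios satisfy (14). □

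**Remark 1.** If the $B_i$ were orthogonal projections, as for a system of linear equations, then $F_i^*F_i=G_i$, and $P$ would be the gradient of $\frac14\sum_ic_i\|F_ix\|^4$. For resolvents, the size of a step is governed by $F_i^*F_i$ and its direction by the different operator $G_i$. Both constructions exploit this difference.

## 4. Consequences

The first consequence makes condition (6) explicit for the usual weights.

**Corollary 1.** *Let $h(x)=Lx$ and $\zeta_k=a/k+O(k^{-2})$ with $a>0$. The conclusion of Theorem 1 holds if and only if $2(1-L)a\le1$. If the inequality is strict, the runs in that theorem satisfy $\|x_k\|\asymp k^{-1/2}$ and $s_k\asymp\log k$.*

**Proof.** We have $W_k\asymp k^{-(1-L)a}$. Apply Theorem 1 and (5) if (6) holds. If it fails, (5) gives $\sum_k\|x_k\|^2<\infty$, which is incompatible with $s_k\to\infty$ and $s_{k+1}-s_k\asymp\|x_k\|^2$. □

Tracing a prescribed orbit requires a particular starting point. Nonconvergence of the direction does not.

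**Corollary 2.** *Under the hypotheses of Theorem 1 with $d\ge2$, the instance constructed there has a nonempty open set of starting points in $\ell^2$ for which $x_k/\|x_k\|$ does not converge.*

**Proof.** The planar field
$$X_0(y)=(1-\|y\|^2)y+(-y_2,y_1) \tag{17}$$
has the trapping region $\frac12\le\|y\|^2\le\frac32$, on which it does not vanish. Add the equations $y_a'=-y_a$ for $a>2$ and translate. We obtain a polynomial field with a zero-free trapping region $D\subset(0,\infty)^d$.

Choose $y(0)$ in the interior of $D$, and define $q$ as in the proof of Theorem 1. In the variable $Y$, the set $D$ becomes a zero-free trapping region of $U_q$ that contains $0$. It remains such a region for $U_{\hat q}$ whenever $\hat q$ is close enough to $q$ in $\ell^1$. By Lemma 5(i), this is the case for all $x_1$ near $(\varrho\sqrt{q_j})_j$, provided that $\varrho$ is small.

The solution $Y_{\hat q}$ is then bounded and has no limit, since a limit would be a zero of $U_{\hat q}$. As $t_{k+1}-t_k\to0$, the sequence $Y_{\hat q}(t_k)$ has no limit either. By (9) for the indices $j_0,\dots,j_d$, the direction $x_k/\|x_k\|$ cannot converge. □

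**Corollary 3.** *Let $h$ be a contraction of $\mathbb R^4$ with $h(0)\ne0$, and assume (13). There is a quadratic instance on $\mathbb R^4$ such that, for a nonempty open set of starting points,*
$$x_k\to0,\qquad\|x_{k+1}-x_k\|\asymp\zeta_k,\qquad\sum_k\|x_{k+1}-x_k\|=\infty .$$

**Proof.** Apply Theorem 2 to the field (17) and its annulus. Since $X_0$ has no zero there, (14) gives $\|y_{k+1}-y_k\|\asymp\zeta_k^{2/3}$. The proof of Theorem 2 also gives $x_{k,1}\asymp\zeta_k^{1/3}$, and hence
$$\|y_{k+1}-y_k\|\le C\zeta_k^{-1/3}\|x_{k+1}-x_k\| .$$
This yields the lower bound for $\|x_{k+1}-x_k\|$. The upper bound follows from Lemma 3(i) and $\|x_k\|^3\asymp\zeta_k$. □

If the $\tau_i$ are replaced by small positive constants, the iteration maps become uniform strict contractions. The path then has finite length whenever $\zeta_k$ and $\mu_k$ have bounded variation. So the infinite length in Corollary 3 is caused by the step-size rule.

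## 5. Analytical Discussion

We illustrate the results with the weights used in [4]:
$$h(x)=\frac x3,\qquad \zeta_k=\frac1{140k+1},\qquad \delta_k=\frac1{3k+14}.$$
Here $W_k^2\asymp k^{-1/105}$, so (6) holds.

**Example 1** (Infinite-dimensional). Example 2 of [4] is posed on $\ell^2$, with monotone operators $\frac32I$ and transfer operators $I/4$ and $I/3$. We read its bifunction as $\|t\|^2-\|z\|^2$ and take the two distinguished transfer operators to be $I$, as the algorithm prescribes. This is a scalar instance with $d=4$. Every run stays on a line through the origin.

After one arbitrarily small compact diagonal perturbation, every bounded solution of every polynomial equation in $\mathbb R^4$ appears in the error of some run. In particular, choose any solution of the Lorenz system [15] and append a constant fourth variable. There is a run that converges with order $k^{-1/2}$ while three of its coordinate ratios trace a translate of that solution, at times $s_k\asymp\log k$.

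**Example 2** (Finite-dimensional). Take a scalar instance on $\mathbb R^3$ with two output sets. In (7), let
$$\alpha_j=\eta\Big(\cos\frac{2\pi j}3,\ \sin\frac{2\pi j}3\Big),\qquad j=1,2,3,$$
and let $\sigma_j$ be $\alpha_j$ rotated through a right angle. Then $U_q$ is the rotated gradient of the function
$$Y\mapsto\log\sum_jq_je^{\langle\alpha_j,Y\rangle}.$$
If all $q_j$ are positive, this function is strictly convex and coercive. Thus $Y_q$ is periodic, and it is constant only when $q=(\frac13,\frac13,\frac13)$.

By Lemma 5, for small $\varrho$ and every starting point near $\varrho(2,1,1)$, the direction $x_k/\|x_k\|$ approaches a closed curve on the unit sphere and travels around it infinitely often. All the operators in this example are positive diagonal $3\times3$ matrices.

## 6. Conclusions

On strongly convex quadratic problems, the self-adaptive method of [4] can converge while the direction of its error performs any bounded polynomial motion. For $h(x)=Lx$ and under the sharp condition (6), one nearly scalar diagonal problem with $d$ output sets contains all such motions in dimension $d$. This dimension is optimal for diagonal null point problems. For viscosity maps that do not fix the solution, polynomial fields with trapping regions occur in the weaker sense (14), and the path of the iterates can have infinite length.

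Two questions remain open. When both families of constraints are present, Proposition 1(ii) excludes dimension $d+2$ for diagonal instances but leaves dimension $d+1$ undecided. We also do not know whether a fixed number of noncommuting constraints suffices in every dimension.
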